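\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Simpler Proof of Alman's Walsh-Hadamard and Matrix Multiplication Bounds over Fixed Finite Fields using Memoization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short proofs of two theorems of Alman about computation over a constant-sized finite field, in his model of bit operations with lookup tables.

The first is that the length-$N$ Walsh-Hadamard transform, and more generally any Kronecker power of a fixed square matrix, can be computed with $O(N \log N / \log\log N)$ bit operations. We show that it suffices to memoize a classical recursion: write the input as a nearly square matrix, transform its rows, and then transform its columns. The algorithm has no parameter, no precomputation and no divisibility cases, and its analysis is one count and one geometric sum.

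The second is that an algebraic algorithm multiplying $n \times n$ matrices in $O(n^\tau)$ operations, for a constant $\tau>2$, yields an algorithm with $O(n^\tau/(\log n)^{\tau/2-1})$ bit operations. We run the given algorithm as a black box on small blocks and memoize the block products.
\end{abstract}

\section{Introduction}

For $N = 2^n$, the Walsh-Hadamard matrix $H_N$ has its rows and columns indexed by $\{0,1\}^n$, and entries
$$H_N[x,y] = (-1)^{x_1y_1 + \cdots + x_ny_n}.$$
The \emph{length-$N$ Walsh-Hadamard transform} sends a vector $v$ to $H_Nv$. The fast Walsh-Hadamard transform (FWHT) evaluates it with $O(N\log N)$ arithmetic operations, by transforming the two halves of $v$ and returning the sum and difference of the results.

Alman~\cite{alman} proved that, over a constant-sized finite field, lookup tables save a factor of $\log\log N$ in the number of bit operations. He also saved a power of the logarithm in fast matrix multiplication. Both results rest on the observation behind the Four Russians method~\cite{adkf}: over a small field, there are few short vectors.

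Much larger savings for the transform have since been found by algebraic means. OpenAI~\cite{openai} saved a power of $\log N$ for Fourier transforms over $\mathbb{C}$. There are now circuits for $H_N$ of size $O_\eps(N(\log N)^{1/2+\eps})$ with integer coefficients, and hence over every finite field; see Ye~\cite[Appendix~A]{ye}, and \cite[Section~14.3]{ye} for the history. Those constructions are considerably more involved than Alman's, which is the simplest earlier proof of his bound that we know.

In this paper, we simplify that proof. We keep the observation that there are few short vectors, but it now enters only in the analysis. The algorithm is a standard recursion which is \emph{memoized}~\cite{michie}: it records each answer it computes, and reuses the answer if the same input appears again. We claim no improvement to Alman's bounds.

\subsection{Model of computation}

We count bit operations with the conventions of~\cite[Sections~1.1 and~5]{alman}. The field $\F_q$ is fixed. An arithmetic operation on field elements costs $O(1)$, and so does copying an element. The addressing needed for a fixed rearrangement of data, such as reading a matrix by columns, is not charged. Searching a lookup table for a key, or inserting a key and its value, costs $O(b)$ when the key and value have $O(b)$ bits. An initially empty binary trie implements such a table.

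An \emph{algebraic algorithm} for matrix multiplication is a sequence of operations $+,-,\times,\div$ on the inputs and on constants from the field. Its outputs must equal the entries of the product as formal expressions, and it must not divide by zero on any input.

\subsection{Results: Walsh-Hadamard Transform}

Our main contribution is a new proof of the following theorem.

\begin{theorem}[{\cite[Theorem~1.1]{alman}}]\label{thm:wht}
Fix a finite field $\F_q$. For $N$ a power of $2$, the length-$N$ Walsh-Hadamard transform over $\F_q$ can be computed with $O\left(\frac{N\log N}{\log\log N}\right)$ bit operations. The same bound holds for the Kronecker powers $M^{\otimes n}$ of any fixed $M\in\F_q^{d\times d}$ with $d \geq 2$, where $N=d^n$.
\end{theorem}

The obstacle is that the FWHT spreads its work evenly over $\log N$ levels of recursion. A table of short vectors covers only the last $O(\log\log N)$ of them, which is a negligible fraction. Alman therefore arranges to use the table at every level. He chooses a radix $K=2^k$ depending on $N$ and $q$, tabulates $H_K$, and proves and applies a version of Yates' algorithm with $H_K$ as a subroutine. When $k$ does not divide $\log N$, he combines this with a separate stage that uses the FWHT.

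We instead choose a recursion in which most of the work is at the bottom. It halves $\log N$ rather than $N$, so a call of length $L$ makes about $2\sqrt{L}$ calls of length about $\sqrt{L}$. Now the total length of the calls doubles at each level. By the time the individual calls have length about $\sqrt{\log N}$, their total length has only reached $O(N\log N/\log\log N)$. From then on there are just $N^{o(1)}$ possible inputs, so memoization removes nearly all of the remaining work. The choice of radix, the construction of the table, the radix-$K$ recurrence and the leftover stage are no longer needed.

The recursion itself is not new. The row-column factorization goes back to Yates~\cite{yates} and Good~\cite{good}. The balanced split is the one in the cache-oblivious Fourier transform of Frigo, Leiserson, Prokop and Ramachandran~\cite{flpr}, and our estimate for long calls is essentially their count of cache misses; see also~\cite{fhj} for the cache behavior of Walsh-Hadamard algorithms. Sharing repeated subproblems in a Walsh-Hadamard transform is familiar from decision diagrams~\cite{cmzfy}, which split off one index bit at a time. What we add is that the balanced split and memoization together already give Theorem~\ref{thm:wht}, on every input.

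\subsection{Results: Matrix Multiplication}

Memoization also gives the second theorem of~\cite{alman}.

\begin{theorem}[{\cite[Theorem~1.2]{alman}}]\label{thm:mm}
Fix a finite field $\F_q$ and a constant $\tau>2$. If an algebraic algorithm multiplies $n\times n$ matrices over $\F_q$ in $O(n^\tau)$ operations, then these matrices can be multiplied with $O(n^\tau/(\log n)^{\tau/2-1})$ bit operations.
\end{theorem}

The proof in~\cite{alman} passes to a fixed bilinear identity, builds and verifies the corresponding recursive algorithm, and solves its recurrence with a tabulated base case. We use the same block size, and the saving has the same source, but we run the given algorithm directly on the blocks. No identity or recurrence is needed.

\section{Preliminaries}

\subsection{Notation}

Logarithms have base $2$ unless another base is shown, and $[d]$ denotes $\{1,\ldots,d\}$. A vector of length $d^m$ is indexed by the strings in $[d]^m$ in lexicographic order, and $xx'$ is the concatenation of strings $x$ and $x'$. Implied constants may depend on $q$, $d$ and $\tau$.

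\subsection{Kronecker Powers}

For a field $\F$ and a matrix $M\in\F^{d\times d}$, the \emph{Kronecker power} $M^{\otimes m}$ is the $d^m\times d^m$ matrix with entries
\begin{equation}\label{eq:kron}
M^{\otimes m}[x,y]=\prod_{i=1}^m M[x_i,y_i] \qquad \text{for } x,y\in[d]^m.
\end{equation}
In particular, $H_{2^m}=H_2^{\otimes m}$.

\section{Walsh-Hadamard Transform}

Fix $d\geq 2$ and $M\in\F_q^{d\times d}$. The Walsh-Hadamard transform is the case $d=2$ and $M=H_2$. The only algebra we need is the row-column rule.

\begin{lemma}\label{lem:rowcol}
Write a vector $v$ of length $d^{a+b}$, row by row, as a $d^a\times d^b$ matrix. Applying $M^{\otimes b}$ to each row, and then $M^{\otimes a}$ to each column, produces $M^{\otimes(a+b)}v$, written in the same way.
\end{lemma}

\begin{proof}
The entry in row $y$ and column $y'$ is $v[yy']$, and~(\ref{eq:kron}) gives
\[
\big(M^{\otimes(a+b)}v\big)[xx']=\sum_{y\in[d]^a}M^{\otimes a}[x,y]\sum_{y'\in[d]^b}M^{\otimes b}[x',y']\,v[yy']. \qedhere
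\]
\end{proof}

Algorithm~\ref{alg:wht} applies this rule with $a$ and $b$ as equal as possible.

\begin{algorithm}[H]
\caption{Memoized row-column recursion. All calls share one table, which starts empty.}\label{alg:wht}
\begin{algorithmic}[1]
\Procedure{Transform}{$v\in\F_q^{d^m}$}
\State \textbf{if} $m=1$ \textbf{then return} $Mv$.
\State \textbf{if} $v$ is a key in the table \textbf{then return} its value.
\State Copy $v$, row by row, into a $d^{\lfloor m/2\rfloor}\times d^{\lceil m/2\rceil}$ matrix $u$.\label{line:copy}
\State Replace each row $r$ of $u$ by \textsc{Transform}$(r)$.
\State Replace each column $c$ of $u$ by \textsc{Transform}$(c)$.
\State Read $u$ row by row, store the result under the key $v$, and \textbf{return} it.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The next statement implies Theorem~\ref{thm:wht}, since $n=\Theta(\log N)$.

\begin{theorem}\label{thm:body}
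On any input $v$ of length $N=d^n$ with $n\geq 2$, Algorithm~\ref{alg:wht} returns $M^{\otimes n}v$ after $O(Nn/\log n)$ bit operations.
\end{theorem}

\begin{proof}
The output is correct by Lemma~\ref{lem:rowcol} and induction on $m$.

Say that a call is \emph{fresh} if it reaches line~\ref{line:copy}. Apart from its subcalls, a call on a vector of length $L$ costs $O(L)$. The children of a fresh call of length $L$ have total length $2L$, as each entry lies in one row and one column. Every call but the first has a fresh parent, so it is enough to show that the fresh calls have total length $O(Nn/\log n)$.

\emph{Short calls: length at most $d\sqrt{n}$.} No two fresh calls have the same input, because a fresh call stores its answer before the next call of that length begins. There are at most $2q^{d\sqrt{n}}$ short vectors, so the short fresh calls have total length $2^{O(\sqrt{n})}=O(N)$.

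\emph{Long calls: length more than $d\sqrt{n}$.} The calls at depth $j \geq 0$ have total length at most $2^jN$, and each has length at most $d^{\lceil n/2^j\rceil}<d\cdot d^{n/2^j}$. Hence a long call can occur at depth $j$ only if $d^{n/2^j}>\sqrt{n}$, that is, if $2^j<2n/\log_d n$. The long calls therefore have total length at most
\[
\sum_{j \geq 0 \,:\, 2^j<2n/\log_d n}2^jN\;<\;\frac{4Nn}{\log_d n}. \qedhere
\]
\end{proof}

The proof uses the table only for short calls. Thus the bound does not depend on allowing long keys: it still holds if only short vectors are stored and looked up, in which case the table has $N^{o(1)}$ entries.

\section{Matrix Multiplication}

A \emph{block operation} is an arithmetic operation on scalars, or a sum, scalar multiple or product of $s\times s$ matrices. Bilinear algorithms such as Strassen's~\cite{strassen69} can be run on blocks just as they are. A general algebraic algorithm may divide, or rely on commutativity. The following form of Strassen's truncation argument~\cite{strassen73} handles both.

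\begin{lemma}\label{lem:blocks}
If an algebraic algorithm multiplies $m\times m$ matrices over a field $\F$ in $T$ operations, then for every $s \geq 1$, two $ms\times ms$ matrices over $\F$ can be multiplied with $O(T+m^2)$ block operations.
\end{lemma}

\begin{proof}
On the vector space $U$ of triples of $s\times s$ matrices, define the product
$$(P,Q,R)\cdot(P',Q',R')=(0,\;0,\;PQ'+P'Q).$$
It is bilinear and commutative, and every product of three elements is zero. Adjoining an identity therefore gives a commutative, associative $\F$-algebra $A=\F\oplus U$. If $c\in\F$ is nonzero and $u\in U$, then $c+u$ has the inverse $c^{-1}-c^{-2}u+c^{-3}u^2$. Each ring operation in $A$, and each such inversion, takes $O(1)$ block operations.

Let $X_{i,j}$ and $Y_{j,k}$ be the $s \times s$ blocks of the two given matrices. Run the algorithm in $A$, with $(X_{i,j},0,0)$ and $(0,Y_{j,k},0)$ as the entries of its two inputs. The components in $\F$ follow the run of the algorithm on the all-zero input, so every divisor is invertible. The formal identities satisfied by the outputs thus hold in $A$, and output $(i,k)$ is
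$$\sum_{j=1}^m (X_{i,j},0,0)\cdot(0,Y_{j,k},0)=\Big(0,\;0,\;\sum_{j=1}^m X_{i,j}Y_{j,k}\Big).$$
Its last component is block $(i,k)$ of the product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
We may assume that $n\geq q^4$. Put $s=\lfloor\frac12\sqrt{\log_q n}\rfloor$, pad the matrices with zeros to size $s\lceil n/s\rceil$, and multiply them with the $O((n/s)^\tau)$ block operations of Lemma~\ref{lem:blocks}, memoizing the block products. Every block operation costs $O(s^2)$, except for a product whose pair of factors has not been seen before. There are at most $q^{2s^2}\leq\sqrt{n}$ such products, and we compute each directly at cost $O(s^3)$. The total is
\[
O\left((n/s)^\tau s^2+\sqrt{n}\,s^3\right)=O\left(\frac{n^\tau}{(\log n)^{\tau/2-1}}\right). \qedhere
\]
\end{proof}

\section{Conclusion}

Both bounds of~\cite{alman} follow from running a known algorithm and never solving the same small instance twice. For the Walsh-Hadamard transform, the algorithm does not even need to know which instances count as small, since the threshold $d\sqrt{n}$ appears only in the proof.

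As in~\cite{alman}, the bounds concern bit operations with lookup tables. Algorithm~\ref{alg:wht} reads its data both by rows and by columns, and on a word RAM with packed entries these transpositions would have to be paid for. We do not claim a speedup in that model.

\end{document}
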